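# On the Mixing Needed to Achieve Maximum Multicast Throughput in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— With network coding, the maximum multicast throughput of an undirected network is the value of a linear program. The program does not say how many source packets must be mixed together. We ask whether this number can be bounded independently of the network size, and show that it cannot, even with two receivers. Our lower bounds hold for linear and nonlinear codes whose transmission schedule does not depend on the data. We give two-receiver networks on $n$ nodes in which the coding advantage tends to $12/11$, while codes whose packets depend on $o(\log n)$ source packets on average are asymptotically no better than routing. Approaching the maximum rate arbitrarily closely in these networks requires an average of $\Omega(n^{1/5})$. With a fixed number $k\ge2$ of receivers, the loss below logarithmic mixing can approach a factor of $6k/(5k+1)$. Finally, generations of $O(m/\epsilon)$ packets achieve a $1-\epsilon$ fraction of the maximum rate in every network with $m$ links, and in some two-receiver networks, generations of $\Omega(m)$ packets are necessary to beat routing by a given constant factor.**

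***Index Terms*— Generation Size, Multicast, Network Coding, Sparse Codes, Steiner Tree, Undirected Networks**

## I. Introduction

We consider a single multicast session in an undirected network, where the capacity of each link is shared between its two directions. Li, Li and Lau [1] show that the maximum throughput $\chi$ with network coding is the value of a compact linear program, the *cFlow* LP. The maximum throughput $\pi$ without coding is a Steiner tree packing number, which is NP-hard to compute. In their examples, the coded optimum also has simpler, more integral flow rates. They conclude that the main benefit of coding is to make the optimum easier to compute and to implement.

The cost of implementing a code depends on a quantity that the LP does not show, namely how many packets are mixed together. Practical codes keep it small. They either make each packet depend on few source packets, or restrict coding to small *generations*. We therefore ask the following question. *For a fixed number of receivers, can a bounded amount of mixing achieve nearly the cFlow optimum in every undirected network?*

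There are reasons to expect a positive answer. Unicast and broadcast need no mixing at all, and routing alone always achieves $\chi/2$ [4]. The examples tabulated in [1] are all small, and so need little mixing.

We show that the answer is negative. Define the *density* of a code as the average number of source packets on which a transmitted packet depends. For codes with a data-independent schedule, linear or not, we prove the following.

- There are unit-capacity networks with two receivers and $n$ nodes in which $\chi/\pi\to12/11$, but codes of density $o(\log n)$ achieve only $(1+o(1))\pi$. With any fixed number $k\ge2$ of receivers, there are networks in which such codes achieve at most $(\frac{5k+1}{6k}+o(1))\chi$ (Theorem 1).
- In the same two-receiver networks, rates arbitrarily close to $\chi$ require density $\Omega(n^{1/5})$ (Theorem 2).
- For each fixed $\epsilon>0$, there are two-receiver networks with $m$ links in which rate $(1+\epsilon)\pi$ requires generations of size $\Omega(m)$ (Theorem 3). In every network, size $O(m/\epsilon)$ suffices for rate $(1-\epsilon)\chi$ (Theorem 4).

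The first result rests on a connection with geometric measure theory. The links influenced by one source packet form a connected set. An entropy argument shows that a code can beat routing in our networks only if many of these sets are far from straight *at every scale*. By the traveling salesman theorem of Jones, such sets are long, and hence the code is dense.

We review related work in Sec. II, and describe the model and the networks in Sec. III. The two density bounds are proved in Sec. IV and Sec. V. We turn to generation size in Sec. VI, and conclude in Sec. VII.

## II. Related Work

Ahlswede *et al.* [2] characterize the multicast capacity of directed networks, and Li *et al.* [3] show that linear codes achieve it. Generations were introduced by Chou *et al.* [5]. Chunked codes [6], overlapping classes [7] and batched sparse codes [8] refine the idea to reduce computation and overhead. These works construct and analyze particular code families. We are not aware of an earlier converse showing that the topology of a lossless network can deny the coding advantage to all sparse codes.

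Two known results are related in spirit. Fountain codes without a precode need average degree logarithmic in the message length, but precoding removes this requirement [9]. Our density bounds grow with the network size instead, and for linear network codes they survive precoding. Langberg *et al.* [10] bound the number of coding nodes needed in an acyclic network in terms of the numbers of packets and receivers. This limits the useful coding within one generation, but does not constrain sparse codes over long messages.

Agarwal and Charikar [11] identify the largest coding advantage $\chi/\pi$ with the integrality gap of the bidirected cut relaxation for Steiner trees. This gap is at most $1.898$ [13]. The work closest to ours is that of Vicari [12], who proves a lower bound of $6k/(5k+1)$ with $k+1$ terminals. Our networks are a unit-capacity version of his simplex instances, whose hexagonal geometry also appears in work on multiway cut [14], [15]. The geometry and the constant are thus due to earlier authors. Their bounds concern trees and cuts, while ours concern codes.

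We borrow two further tools: the common ancestor inequality of Steudel and Ay [16], and the traveling salesman theorem of Jones [17] and Okikiolu [18].

## III. Multicast with Limited Mixing: the Model and the Networks

### A. Codes, density and generation size

A network has $n$ nodes, $m$ undirected links with capacities $C(e)$, a sender $S=T_0$, and receivers $T_1,\dots,T_k$. These are the *terminals*, and all other nodes are *relays*. An *orientation* assigns $c(uv),c(vu)\ge0$ to each link, with $c(uv)+c(vu)\le C(uv)$. The *cFlow* optimum $\chi$ is the largest value for which one orientation supports a flow of that value from $S$ to each receiver separately [1]. We write $\pi$ for the fractional Steiner tree packing number.

A *code* of duration $\tau$ is defined as follows. The sender holds independent source packets $X_1,\dots,X_N$, each uniform over a finite alphabet. A fixed finite sequence of transmissions takes place. Each sends one packet from the same alphabet over one link in one direction. The packet is a function of those previously received by the transmitting node, and of the source packets if that node is $S$. Link $e$ is used at most $\tau C(e)$ times in total.

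We measure entropy in packets. Let $R_i$ be the entropy of everything $T_i$ receives, and let $R=\min_iR_i$. The *rate* of the code is $R/\tau$. If all receivers decode, then $R=N$. We do not require decoding, which only strengthens the converses.

The *degree* of a transmitted packet is the number of $X_j$ on which it depends as a function. The *density* of the code is the average degree over all transmissions. For $w\ge1$, let $\chi_w$ be the supremum of the rates of codes of density at most $w$.

This model covers precoded linear schemes. If such a scheme delivers a message of entropy $R$, then each receiver's transfer matrix has rank at least $R$. The same network operations therefore have rate at least $R/\tau$ on independent inputs.

A code has *generation size* $g$ if its transmissions can be partitioned into generations with two properties. First, for each generation the sender prepares at most $g$ packets, which are arbitrary functions of the source packets. Second, each transmission is computed only from received or prepared packets of its own generation. Overlapping generations and outer codes are thus allowed. Let $\chi^{(g)}$ be the supremum of the rates of such codes.

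Routing has density and generation size 1, so $\pi\le\chi_w$ and $\pi\le\chi^{(g)}$.

### B. Two entropy inequalities

For a link set $A$, let $Y_A$ denote all packets sent on $A$, in either direction. The *innovation on $A$* of one of these packets is its entropy given the earlier packets on $A$. An innovation lies in $[0,1]$, and can only increase when $A$ shrinks. By the chain rule, the innovations on $A$ sum to $H(Y_A)$. We write $\partial U$ for the set of links with exactly one end in $U$.

**Lemma 1.** *Let $S\notin U$. Then $Y_{\partial U}$ is a function of the packets entering $U$, and $H(Y_{\partial U})$ equals their total innovation on $\partial U$. If $T_i\in U$, this total is at least $R_i$.*

*Proof:* By induction, every packet sent by a node of $U$ is a function of the packets that entered $U$ earlier. Hence packets leaving $U$ have zero innovation, and $Y_{\partial U}$ determines everything received inside $U$. □

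The next lemma is a case of the inequality of Steudel and Ay [16].

**Lemma 2.** *Let $Z_0,\dots,Z_k$ be functions of the source packets. Let $b$ be the number of $X_j$ on which at least three of them depend. Then*
$$\sum_iH(Z_i)\le2H(Z_0,\dots,Z_k)+(k-1)b.$$

*Proof:* Every function $Z$ of the source packets satisfies $H(Z)=\sum_jI(X_j;Z\mid X_1,\dots,X_{j-1})$. The $j$th term for $Z_i$ is at most the $j$th term for $(Z_0,\dots,Z_k)$, which is at most 1. By independence, it is zero if $Z_i$ does not depend on $X_j$. Sum over $i$ and $j$. □

### C. The networks

Let $\mathbf e_0,\dots,\mathbf e_k$ be the unit vectors of $\mathbb R^{k+1}$, and let $\mathbf 1$ be their sum. A *lattice network of order $s$* has a position map $p:V\to\mathbb Z^{k+1}$, not necessarily injective, such that:

- every position has coordinate sum $s$ (a *lower* node) or $s+1$ (an *upper* node);
- $p(T_i)=s\mathbf e_i$ for $0\le i\le k$;
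- every link joins a lower node $u$ to an upper node $v$ with $p(v)=p(u)+\mathbf e_i$ for some $i$.

Such a link has *type* $i$ and *position* $p(u)$. The direction from $u$ to $v$ is *upward*.

Fix $k,t\ge2$, and let $s=3t-2$. We build a lattice network $G_{k,t}$ with unit capacities in three steps.

*Hexagons.* For each triple $I\subseteq\{0,\dots,k\}$, form a graph $K_I$. Its nodes are the integer vectors supported on $I$, with entries in $[0,2t-1]$ and sum $s$ or $s+1$. Two nodes are linked if they differ by a unit vector. There are $\binom{3t}2-3\binom t2=3t^2$ lower nodes.

*Corner paths.* For each $i\in I$, exactly $t$ lower nodes of $K_I$ have $x_i=2t-1$, and so lack a link of type $i$. Join each of them to $T_i$ by a path of length $2t-2$, which alternately raises coordinate $i$ and lowers another positive coordinate.

*Side paths.* For each pair $\{i,j\}$, exactly $t$ upper positions in the hexagons have support $\{i,j\}$. Identify the copies of each across the hexagons, and call the result a *side node*. Join it to $T_i$ by a path that alternately lowers coordinate $j$ and raises coordinate $i$, and join it to $T_j$ symmetrically. The two paths have total length $2s$.

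All paths have their own internal nodes. Every terminal has degree $h=\binom k2t+kt=\binom{k+1}2t$. Each hexagon has $9t^2-3t$ links, and its corner paths have $6t^2-6t$. Hence
$$m=\tbinom{k+1}3(15t^2-9t)+\tbinom{k+1}2\,2st=h\big((5k+1)t-3k-1\big).\tag{3.1}$$
For fixed $k$, we have $n=\Theta(t^2)$.

**Lemma 3.** *In $G_{k,t}$, $\chi=h$. In $G_{2,t}$, moreover, $\pi\ge\frac{11}{12}\chi$.*

*Proof:* The terminal degrees give $\chi\le h$. For the other direction, we first find a perfect matching of $K_I$. Order $I$ cyclically. Every node has exactly one coordinate that is at least $t$ and is followed by a coordinate below $t$. Fixing these two coordinates and their values leaves exactly one lower node and one upper node. They are adjacent, and we match them.

Define an antisymmetric flow $F$ with values in $\mathbb R^{k+1}$. On a link of type $i$ in $K_I$, send $\mathbf e_i$ upward, minus $\sum_{j\in I}\mathbf e_j$ if the link is matched. Along each path to $T_i$, send $\mathbf e_i$ towards $T_i$.

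The net inflow at $T_i$ is $h\mathbf e_i$. At a side node with support $\{i,j\}$, it is
$$-\sum_{l\ne i,j}\mathbf e_l-\mathbf e_i-\mathbf e_j=-\mathbf 1.$$
At all other relays it is zero. Thus $F_i-F_0$ is a flow of value $h$ from $S$ to $T_i$. All these flows respect the orientation $c(uv)=\max_iF_i(uv)-F_0(uv)$, for which $c(uv)+c(vu)=\max_iF_i(uv)-\min_iF_i(uv)=1$. So $\chi=h$.

Now let $k=2$, so that $\chi=3t$. For $\{i,j,l\}=\{0,1,2\}$, the hexagon nodes with a given value of coordinate $l$ form a path. Following it by raising $i$ and lowering $j$, we end at a lower node with $x_i=2t-1$ or at a side node with $x_j=0$. In either case a path continues to $T_i$. The other end continues to $T_j$. Call the resulting $T_i$–$T_j$ path a *chord*. Each hexagon link and each corner path lies on two chords, and each side path lies on one.

Consider the following $2t$ nodes, a discrete form of the two segments used in [14]:
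$$(a,\ a+t,\ 2t-2-2a),\qquad(a+t,\ a,\ 2t-1-2a),\qquad0\le a<t.$$
Each coordinate takes each value in $[0,2t-1]$ exactly once, so each chord contains exactly one of these nodes. At each such node, three chords split into six paths, two to each terminal. Group them into two subgraphs that connect the terminals, and give each subgraph weight $1/2$. This achieves rate $2t$ and leaves capacity $1/2$ on every side path.

The side paths form $t$ link-disjoint subdivided triangles on the terminals. Each triangle carries three further trees of weight $1/4$. The total rate is $11t/4=\frac{11}{12}\chi$. □

## IV. Codes of Low Density: the Throughput Bound

### A. The bound as a theorem

**Theorem 1.** *For every $k\ge2$ there is a constant $c_k$ such that, for all $t\ge2$ and $w\ge1$, the network $G_{k,t}$ satisfies*
$$\chi_w\le\left(\frac{5k+1}{6k}+c_k\Big(\frac w{\log n}\Big)^{1/3}\right)\chi.$$

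Together with Lemma 3 and $\pi\le\chi_1$, this gives the following corollary.

**Corollary 1.** *In $G_{2,t}$, the ratio $\chi/\pi$ tends to $12/11$ as $t\to\infty$. If $\chi_w\ge(1+\epsilon)\pi$, then $w=\Omega(\epsilon^3\log n)$.*

We need one external result. For a set $\Gamma\subset\mathbb R^d$ and a dyadic cube $Q$ of side $\ell(Q)$, let $3Q$ be the concentric cube of side $3\ell(Q)$. Define
$$\beta_\Gamma(Q)=\frac1{\ell(Q)}\ \inf_{\text{lines }\Lambda}\ \sup_{x\in\Gamma\cap3Q}\operatorname{dist}(x,\Lambda),$$
with $\beta_\Gamma(Q)=0$ if $\Gamma$ misses $3Q$. Jones [17] for $d=2$, and Okikiolu [18] for all $d$, prove that *every connected set $\Gamma$ satisfies*
$$\sum_Q\beta_\Gamma(Q)^2\,\ell(Q)\le C_d\cdot\operatorname{length}(\Gamma),\tag{4.1}$$
*where the sum is over all dyadic cubes and $C_d$ depends only on $d$.*

### B. The proof

*Proof of Theorem 1:* Consider any lattice network of order $s\ge2$, and any code on it with $B$ transmissions and density at most $w$. Let $\eta=(w/\log_2s)^{1/3}$. We prove that
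$$2ksR\le(1+O_k(\eta))\,B.\tag{4.2}$$
In $G_{k,t}$ we have $B\le\tau m$, and (3.1) gives $m/(2ks)=(\frac{5k+1}{6k}+O(1/t))\chi$. So (4.2) implies the theorem.

For $1\le i\le k$ and integer $0\le\theta<s$, let $L_{i,\theta}$ consist of the links of type $i$ whose position has $i$th coordinate $\theta$. This is the boundary of $\{v:p(v)_i>\theta\}$. By Lemma 1,
$$\text{the upward packets on }L_{i,\theta}\text{ have total innovation at least }R\text{ on }L_{i,\theta}.\tag{4.3}$$
These link sets are disjoint, so $ksR\le B$. We may therefore assume $\eta\le1/(2k^2)$, which also implies $\log_2s\ge512$.

Choose a power of two $\delta$ with $\eta/2<\delta\le\eta$. A *scale* is a power of two $r\in[s^{1/4},s^{1/2}]$. There are at least $\frac15\log_2s$ scales, and $\delta r$ is an integer for each. Fix a scale $r$ for now.

*Cells and facets.* For $a\in\mathbb Z^{k+1}$ with sum $s+r$, define the *cell* $U_a=\{v:p(v)\le a\}$, where the inequality is coordinatewise. A link of type $i$ and position $x$ belongs to $\partial U_a$ exactly when $x\le a$ and $x_i=a_i$. The packets that enter the cell are the downward ones. The *facet* $A_{a,i}$ consists of those boundary links of type $i$ that also satisfy
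$$x_j\le a_j-\delta r\quad\text{for all }j\ne i.$$

Counting the choices of $a-x$, each link lies on $\mu=\binom{r+k-1}{k-1}$ cell boundaries and in $\mu'=\binom{r-k\delta r+k-1}{k-1}$ facets. We have
$$\mu'\ge(1-k\delta)^{k-1}\mu\ge(1-k^2\delta)\mu\ge\frac\mu2\ge\frac{r^{k-1}}{2(k-1)!}.\tag{4.4}$$

*An inequality for one cell.* Suppose $S\notin U_a$, and let $Z_i=Y_{A_{a,i}}$. Let $b_a$ count the source packets on which at least three of the $Z_i$ depend. Let $B_a$ count the transmissions on the facets, and $B'_a$ those on the rest of $\partial U_a$. Let $\mathrm{up}_a$ and $\mathrm{down}_a$ be the total innovations of the upward and downward facet packets, each taken on its own facet. Then
$$\mathrm{up}_a+\mathrm{down}_a=\sum_iH(Z_i)\le B_a.$$
Lemma 1 gives $H(Z_0,\dots,Z_k)\le\mathrm{down}_a+B'_a$. Lemma 2 then gives $\mathrm{up}_a-\mathrm{down}_a\le2B'_a+(k-1)b_a$. Adding the two bounds,
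$$2\,\mathrm{up}_a\le B_a+2B'_a+(k-1)b_a.\tag{4.5}$$

*Summing over cells.* Fix $i\ge1$ and $r<\theta<s$. No cell with $a_i=\theta$ contains $S$, since otherwise $a$ would have sum at least $s+\theta$. The facets $A_{a,i}$ of these cells are subsets of $L_{i,\theta}$, and cover each of its links $\mu'$ times. By (4.3), their upward innovations total at least $\mu'R$.

Sum (4.5) over all cells that do not contain $S$, divide by $\mu'$, and use (4.4). We obtain
$$2k(s-r-1)R\le(1+4k^2\delta)B+(k-1)D_r,\qquad D_r=\frac1{\mu'}\sum_ab_a.\tag{4.6}$$

*Choosing the scale.* Draw each link as the unit segment between the positions of its ends. Let $\Gamma_j\subset\mathbb R^{k+1}$ be the union of the links that carry a packet depending on $X_j$. A node other than $S$ can send such a packet only after receiving one, so $\Gamma_j$ is connected. The density bound gives
$$\sum_j\operatorname{length}(\Gamma_j)\le wB.\tag{4.7}$$

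Suppose $X_j$ is counted in $b_a$. Then $\Gamma_j$ contains the positions $x,y,z$ of links in three different facets of $U_a$. Let $Q$ be a dyadic cube of side $r$ containing $a$. All three points lie in $a-[0,r]^{k+1}\subseteq3Q$.

Suppose a line passes within distance $\sigma$ of all three points. Name them so that the projection of $y$ onto the line lies between the other two projections, and let $y$ belong to facet $i$. Then $y_i=a_i$, while $x_i,z_i\le a_i-\delta r$. Comparing the $i$th coordinates of the projections gives
$$a_i-\sigma\le a_i-\delta r+\sigma.$$
Hence $\beta_{\Gamma_j}(Q)\ge\delta/2$.

Taking the cubes half-open, each contains at most $r^k$ of the points $a$. By (4.4),
$$D_r\le\frac{8(k-1)!}{\delta^2}\sum_j\ \sum_{Q:\,\ell(Q)=r}\beta_{\Gamma_j}(Q)^2\,\ell(Q).$$
Now sum over all scales, and apply (4.1) and (4.7). This gives $\sum_rD_r=O_k(wB/\delta^2)$. So some scale satisfies
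$$D_r=O_k\Big(\frac{wB}{\delta^2\log s}\Big)=O_k(\eta B).$$
Use this scale in (4.6). Since $2k(r+1)R\le4B/\sqrt s=O(\eta B)$, inequality (4.2) follows. □

### C. Interpretation and discussions

In the terms of [1], inequality (4.2) is a bound on bandwidth efficiency. In $G_{2,t}$, a tree consumes about $4s$ units of bandwidth per unit of throughput, while the *cFlow* solution consumes about $11s/3$. The saving comes from the interior upper nodes of the hexagon. At each of them, the flows to the two receivers merge and share one link.

Each merge saves very little, so a constant gain requires each flow path to merge many times. Inequality (4.6) shows that this activity remains visible at every scale. A source packet whose influence looks straight at some scale meets at most two facets of a cell, and contributes nothing to $D_r$.

The obstruction also occurs in planar networks. Merge the nodes of $G_{2,t}$ that share a position, and add the capacities of parallel links. The result is a subgraph of the hexagonal lattice with integer capacities. It has the same total capacity and the same $\chi$, and $\pi$ does not decrease. Corollary 1 therefore holds for it as well.

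## V. Approaching the Maximum Rate: Polynomial Density

Theorem 1 concerns a constant part of the coding advantage. Obtaining all of it takes much denser codes.

**Theorem 2.** *If $\chi_w=\chi$ in $G_{2,t}$, then $w=\Omega(t^{\,2-\log_23})$. In particular, $w=\Omega(n^{1/5})$.*

*Proof:* Fix $t\ge4$, and take a sequence of codes of density at most $w$ whose rates tend to $3t$. The notation $o(\tau)$ refers to this sequence.

*The hexagon is saturated.* For $e\in L_{i,\theta}$, let $u(e)$ be the total innovation on $L_{i,\theta}$ of the upward packets on $e$. For all other links, let $u(e)=0$. By (4.3),
$$\sum_eu(e)\ge2sR=(18t^2-12t)\tau-o(\tau).$$
We bound this sum from above by grouping links by their lower ends.

- The sender contributes at most $3t\tau$.
- A receiver contributes $o(\tau)$, since its links carry at most $3t\tau$ packets, and at least $R$ are incoming.
- Each of the $3t^2$ lower hexagon nodes contributes at most $2\tau$, through its links of types 1 and 2.
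- Each of the remaining $(m-9t^2-9t)/2=12t^2-15t$ lower nodes contributes at most $\tau$.

To see the last claim, let $e,e'$ be the two links of such a node. By Lemma 1, $H(Y_{\{e\}})$ is at most the downward innovation on $\{e\}$ plus the number of downward packets on $e'$. Hence $u(e)$ is at most the number of downward packets on $e'$. Also, $u(e')$ is at most the number of upward packets on $e'$. Thus $u(e)+u(e')\le\tau$.

These upper bounds total $(18t^2-12t)\tau+o(\tau)$. Consequently,
$$u(e)=\tau-o(\tau)\ \text{ for every link of type 1 or 2 at a lower hexagon node.}\tag{5.1}$$

*Each side of a triangle determines the others.* Let $a\in\mathbb Z^3$ have sum $s+2^d-1$ and entries in $[2^d-1,\,2t-1]$. The *triangle* $\Delta_a$ of *level* $d$ consists of the hexagon nodes with position at most $a$. It contains no side node. Its boundary has three *sides*, where side $i$ consists of the $2^d$ links of type $i$ at its lower nodes with $x_i=a_i$.

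Let $Z_i$ be the packets on side $i$, and let $Z=(Z_0,Z_1,Z_2)$. By (5.1), both $H(Z_1)$ and $H(Z_2)$ are at least $2^d\tau-o(\tau)$. Also by (5.1), only $o(\tau)$ packets enter through sides 1 and 2. At most $2^d\tau$ enter through side 0, and the entering packets determine $Z$. Hence
$$H(Z)=2^d\tau+o(\tau),\qquad H(Z\mid Z_i)=o(\tau)\quad(i=0,1,2).\tag{5.2}$$

*Counting source packets.* We assign a set $J(a)$ of source packets to each triangle. A triangle of level 0 is a single node, and $J(a)$ consists of the source packets on which $Z$ depends. A triangle of level $d\ge1$ has three *children* $\Delta_{a^i}$ of level $d-1$, where $a^i=a-2^{d-1}\mathbf e_i$. Let $J(a)$ consist of the source packets lying in at least two of the sets $J(a^i)$. We claim that
$$H(Z\mid J(a))=o(\tau).\tag{5.3}$$

For a set $P$ of source packets, let $\phi(P)$ be the entropy of $Z$ given all source packets outside $P$. This function is monotone. It is also subadditive. Indeed, if $P,P'$ are disjoint and $P''$ consists of all other source packets, then independence gives
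$$\phi(P\cup P')=I(P;Z\mid P'')+\phi(P')\le I(P;Z\mid P',P'')+\phi(P')=\phi(P)+\phi(P').$$

We prove (5.3) by induction, level 0 being immediate. Side $l$ of $\Delta_a$ is covered by sides of the two children $\Delta_{a^i}$ with $i\ne l$. Let $P_l$ be the set of source packets outside both corresponding sets $J(a^i)$. By induction, $Z_l$ has entropy $o(\tau)$ given the source packets outside $P_l$. By (5.2), $\phi(P_l)=o(\tau)$. The complement of $J(a)$ is $P_0\cup P_1\cup P_2$, so (5.3) follows.

By (5.2) and (5.3), $|J(a)|\ge2^d\tau-o(\tau)$. By definition, $|J(a)|\le\frac12\sum_i|J(a^i)|$. So the $3^d$ descendants $x$ of level 0 satisfy
$$\sum_x|J(x)|\ge4^d\tau-o(\tau).$$

Choose $d$ with $t/8<2^d\le t/4$, and sum over the $\Omega(t^2)$ triangles of level $d$. Their descendant sets are translates of each other, so each node is counted at most $3^d$ times. The sum of $|J(x)|$ over all lower hexagon nodes is at most $wm\tau$, and $m=O(t^2)$. Dividing by $\tau$ and passing to the limit gives $w=\Omega((4/3)^d)$. □

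## VI. Generation Size: Matching Bounds

For generation size we obtain a linear lower bound, which is tight in its order of growth.

### A. Linear generation size is necessary

**Theorem 3.** *For every $\epsilon>0$, there are a constant $\kappa>0$ and arbitrarily large unit-capacity networks with two receivers in which*
$$\tfrac{11}{12}\chi\le\pi\le\chi^{(g)}\le\big(\tfrac{11}{12}+\epsilon\big)\chi\qquad\text{for all }1\le g\le\kappa m.$$

*Proof:* Fix a large $t$, and let $\delta=1/t$. Let $G_{2,t}$ have $n_0$ nodes and $m_0=33t^2-21t$ links. Its relays have degree at most 4.

*The network.* Replace each relay by $q$ copies with the same position. Replace each link between relays by an independent, uniformly random perfect matching between their copies. Join each terminal to all copies of its neighbors. The result is a lattice network with $m=qm_0$ links. The flows and paths in Lemma 3 lift to it, so $\chi=3tq$ and $\pi\ge\frac{11}{12}\chi$.

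Fix a set of $x\le q/2$ relays, and reveal the matching links at its members one at a time, from one fixed side of each matching. There are at most $4x$ steps. Each lands in the set with conditional probability at most $x/(q-x)\le2x/q$. The probability that some set of $x$ relays spans more than $(1+\delta)x$ links is therefore at most
$$\Big(\frac{3n_0q}x\Big)^x\,2^{4x}\Big(\frac{2x}q\Big)^{(1+\delta)x}=\Big(96\,n_0\,(2x/q)^\delta\Big)^x.$$
Choose $\gamma>0$, depending only on $t$, with $96n_0(2\gamma)^\delta\le1/3$. The sum over $x\le\gamma q$ is then less than 1. So we can fix the matchings such that
$$\text{every set of }x\le\gamma q\text{ relays spans at most }(1+\delta)x\text{ links.}\tag{6.1}$$
Put $\kappa=\gamma/(8sm_0)$, and let $g\le\kappa m$.

*One generation.* Consider a generation with $B$ transmissions, of which $B^*$ use links at terminals. Let $R_i\le g$ now denote the entropy of the packets that $T_i$ receives in this generation. We claim that
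$$2s(R_1+R_2)\le(1+2\delta)B+B^*.\tag{6.2}$$
This is immediate if $B\ge4sg$. Otherwise, the generation involves at most $8sg\le\gamma q$ relays.

Use the generation's transmission counts as directed capacities. Lemma 1 applies to the generation on its own. By the max-flow min-cut theorem, there is a flow $f_i$ of value $R_i$ from $S$ to $T_i$, which we write antisymmetrically.

On each directed link, subtract the median entry from all entries of $(0,f_1,f_2)$. This gives an antisymmetric vector flow $W$. Its norm $z(e)=\|W(e)\|_1$ is the difference between the largest and smallest of $0,f_1,f_2$. Hence $z(e)$ is at most the number of transmissions on $e$.

At each node $v$, the net outflow of $W$ equals that of $(0,f_1,f_2)$ plus $\rho(v)\mathbf 1$, for scalars with $\sum_v\rho(v)=0$. Let $\rho^+$ be the sum of $\rho$ over the upper nodes, all of which are relays. Directing all links upward and summing by parts gives
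$$\sum_{uv}\langle W(uv),\,p(v)-p(u)\rangle=s(R_1+R_2)-\rho^+,\qquad\sum_{uv}\langle W(uv),\mathbf 1\rangle=-3\rho^+.$$
On a link of type $i$, we have $z\ge2W_i-\langle W,\mathbf 1\rangle$. Therefore
$$B\ge\sum_ez(e)\ge2s(R_1+R_2)+\rho^+.\tag{6.3}$$

It remains to bound $\rho$. At a relay $v$, let $\hat z(v)$ be the largest value of $z$ on an incident link. The outgoing vector on that link has entries $\alpha,0,-\alpha'$ in some order, with $\alpha,\alpha'\ge0$. All outgoing vectors at $v$ sum to $\rho(v)\mathbf 1$. So the other links at $v$ have total norm at least
$$|\rho(v)-\alpha|+|\rho(v)|+|\rho(v)+\alpha'|\ge\hat z(v)+|\rho(v)|.$$
Thus $|\rho(v)|\le\sum_{e\ni v}z(e)-2\hat z(v)$.

Let $z'$ be the total of $z$ over links between relays. For each $\lambda>0$, those with $z>\lambda$ are spanned by the relays with $\hat z>\lambda$. Applying (6.1) and integrating over $\lambda$ gives $z'\le(1+\delta)\sum_v\hat z(v)$. Hence
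$$|\rho^+|\le\sum_{\text{relays }v}|\rho(v)|\le2z'+B^*-\frac{2z'}{1+\delta}\le2\delta B+B^*.$$
With (6.3), this proves (6.2).

*All generations.* The entropy received by $T_i$ is at most the sum of the entropies it receives in the individual generations. There are $9tq$ links at terminals. Summing (6.2), the rate is at most
$$\frac{q\big((1+2\delta)m_0+9t\big)}{4s}=\Big(\frac{11}{12}+O(1/t)\Big)\chi.$$
Taking $t$ large enough completes the proof. □

### B. Linear generation size is sufficient

The upper bound adapts the time expansion of [2]. It uses the linear multicast theorem [3]: in an acyclic directed network with integer capacities and a minimum cut of at least $g$ to each receiver, a linear code over a large enough field delivers $g$ packets to all receivers.

**Theorem 4.** *In every network with $m$ links, and for every integer $g\ge1$, a linear code with one generation of $g$ source packets achieves rate $\frac g{g+m}\chi$, with all receivers decoding.*

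*Proof:* Assume $\chi>0$. Let $c$ be an optimal orientation, and let $\tau=(g+m)/\chi$. On each directed link with $c(uv)>0$, schedule transmissions at the positive multiples of $1/c(uv)$ below $\tau$. Number all transmissions $1,\dots,B$ in order of time, breaking ties arbitrarily.

Form an acyclic network with a chain $v^0\to\dots\to v^B$ of unbounded capacity for each node $v$. If transmission $b$ uses $uv$, add a unit link from $u^{b-1}$ to $v^b$.

Consider a finite cut separating $S^0$ from $T_i^B$. Its sender side contains the copies of each $v$ from some index $b_v$ onward. Let $\theta_v$ be the time of transmission $b_v$, with $\theta_v=0$ if $b_v=0$, and $\theta_v=\tau$ if no copy is included. Then $\theta_S=0$ and $\theta_{T_i}=\tau$.

If $\theta_u<\theta_v$, every transmission on $uv$ strictly between these times crosses the cut. There are at least $c(uv)(\theta_v-\theta_u)-1$ of them. The capacity of the cut is thus at least
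$$\int_0^\tau\ \sum_{uv:\ \theta_u\le\theta<\theta_v}c(uv)\ d\theta-m\ \ge\ \chi\tau-m=g.$$
The linear multicast theorem now supplies the code. □

## VII. Concluding Remarks

The *cFlow* optimum is easy to compute, but no bounded amount of mixing approaches it in all undirected networks. With only two receivers, sparse codes and small generations can each forfeit essentially the entire coding advantage. These are worst-case statements, and they do not address typical topologies.

For generation size, the worst-case requirement at any small fixed loss is $\Theta(m)$. For density, our bounds do not match. Obtaining a constant part of the advantage in $G_{2,t}$ requires density $\Omega(\log n)$, while Theorem 4 provides density $O(n)$. We leave the correct order open, as well as the largest possible loss from bounded density. Taken over all numbers of receivers, this loss is a factor of at least $6/5$ by Theorem 1, and at most $1.898$ by [11], [13].
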